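# MaxVA Measures Extremes: The Exact Bias of Step Sizes That Maximize Observed Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum Variation Averaging (MaxVA) replaces the constant second-moment coefficient of Adam by the coefficient, at most $\bar\beta$, that maximizes the estimated gradient variance. However, an estimate that is maximized at every step need not estimate the variance. In this paper, we determine what it estimates and where the resulting optimizer, MAdam, ends up. Let $q=1-\bar\beta$. For every noise law with finite variance, the mean stationary estimate is within a factor 9 of the mean squared deviation of the most extreme $q$-fraction of the gradients. For light tails, it is asymptotically the squared half-distance between the extreme quantiles. For bounded noise, we derive the leading term of the bias of MAdam's limit points as $q\to0$, with any momentum. If the noise has mass of order $z^k$ within distance $z$ of each end of its support, and its midrange is nonzero, the bias is an explicit constant times $q^{(k+1)/(k+2)}$. For finitely supported noise with at least three values this is order $\sqrt q$, whereas the bias of Adam is $O(q)$. Centering the denominator restores the order $q$.

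## 1 Introduction

Adaptive gradient methods such as Adam [2] divide each coordinate of the update by the root of a running mean of squared gradients. The same samples enter the numerator and the denominator, so these methods can miss the minimizer even when the learning rate vanishes [3]. For Adam, the error is small when the averaging coefficient $\beta$ is close to one. On strongly convex problems with large enough batches, it is $O(1-\beta)$ [6,7].

Zhu et al. [1] proposed MaxVA to improve the convergence behavior of Adam. It chooses $\beta_t\in[\underline\beta,\bar\beta]$ after seeing the gradient, so as to maximize the estimated variance, and its default lower limit is $\underline\beta=1/2$. They report gains on Transformers, and they observe that the second-moment estimate is larger than Adam's. Their convergence theorem assumes no momentum, growing batches, and $1-\underline\beta$ of order at most $\epsilon^2$, where $\epsilon$ is the stabilizing constant. It does not use the maximization rule.

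In this work, we ask what the rule estimates and how it moves the limit of the optimizer. We keep the default $\underline\beta$, a fixed batch size and arbitrary momentum. We show that:

1) MaxVA estimates the spread of the extreme quantiles of the noise (Theorem 1).
2) Under bounded noise, the direction of MAdam's bias is set by the midrange of the noise. If the midrange is nonzero and the noise takes more than two values, the bias exceeds Adam's by a factor that tends to infinity as $\bar\beta\to1$ (Theorems 2 and 3).
3) The size of the bias follows a power law, whose exponent and constant we compute (Theorem 4).

## 2 Preliminary and Definitions

We minimize $f\in C^1(\mathbb R^d)$ using gradients $g_t=\nabla f(\theta_{t-1})+\xi_t$, where the $\xi_t$ are i.i.d. with mean zero. All operations are element-wise, so we fix one coordinate and usually drop its index. Its noise $\xi$ is non-constant and has finite variance. Different coordinates may be dependent.

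Fix $\alpha\in[0,1)$, $\epsilon>0$ and $q=1-\bar\beta\in(0,1/2)$. Starting from zero, MAdam computes

$$\tilde m_t=\alpha\tilde m_{t-1}+(1-\alpha)g_t,\qquad (w_t,\tilde u_t,\tilde v_t)=\beta_t(w_{t-1},\tilde u_{t-1},\tilde v_{t-1})+(1-\beta_t)(1,g_t,g_t^2).$$

With $m_t=\tilde m_t/(1-\alpha^t)$, $u_t=\tilde u_t/w_t$, $v_t=\tilde v_t/w_t$ and $\sigma_t^2=v_t-u_t^2$, the update is

$$\theta_t=\theta_{t-1}-\eta_t\,\frac{m_t}{\sqrt{v_t}+\epsilon/\sqrt{w_t}}.\tag{1}$$

Here $\beta_1=\bar\beta$, and each later $\beta_t$ maximizes $\sigma_t^2$ over $[1/2,\bar\beta]$, with ties resolved to $\bar\beta$. This is Algorithm 1 of [1], without the small constant that guards its closed form against division by zero. Taking $\beta_t\equiv\bar\beta$ gives Adam.

Since $1-w_t\le\bar\beta^t$, the bias corrections vanish. When the true gradient is frozen at $\mu$, the triple $(u_t-\mu,\sigma_t,m_t-\mu)$ therefore follows, in the limit, a Markov chain $Z=(u,\sigma,n)$. Writing a prime for the next value and $\Delta=\xi-u$, this chain is

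$$\begin{gathered}\gamma=\max\Big\{q,\ \tfrac12\big(1-\sigma^2/\Delta^2\big)\Big\},\qquad u'=u+\gamma\Delta,\\ \sigma'^2=(1-\gamma)\sigma^2+\gamma(1-\gamma)\Delta^2,\qquad n'=\alpha n+(1-\alpha)\xi,\end{gathered}\tag{2}$$

where $\gamma=q$ if $\Delta=0$. Appendix A derives (2) and shows that the chain has an invariant law $\pi$.

Unless stated otherwise, expectations take $Z\sim\pi$ and an independent $\xi$. We do not assume that $\pi$ is unique. Asymptotic statements refer to $q\to0$ and hold uniformly in $\pi$. Implied constants may depend on $\alpha$, $\epsilon$ and the law of $\xi$. We write $x_\pm=\max(\pm x,0)$.

## 3 The Limit of the Running Estimations

**Motivation.** Regard $[u-\sigma,u+\sigma]$ as a window. Let $\delta=u'-u$ be its displacement, and let $\omega=\operatorname{sgn}(\Delta)(|\Delta|-\sigma)_+$ be the signed amount by which the new sample falls outside it. Then

$$\sigma'^2=\sigma^2+\delta^2-q\lambda,\qquad \lambda=\big(\sigma^2-(1-2q)\Delta^2\big)_+\le\sigma^2,\tag{3}$$

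$$\delta=\operatorname{sgn}(\Delta)\max\Big\{q|\Delta|,\ |\omega|-\frac{\omega^2}{2|\Delta|}\Big\},\qquad \tfrac12|\omega|\le|\delta|\le|\omega|+q|\Delta|.\tag{4}$$

A sample outside the window drags the window along, but widens it only to second order. Hence the cap $\bar\beta$ limits $\mathbb E\delta^2$ to order $q$. The bias of the optimizer will instead be governed by $\mathbb E|\delta|$, which is much larger.

**What MaxVA Estimates.** Define

$$\mathcal T_q=\inf_{z\in\mathbb R,\ L\ge0}\Big\{L+q^{-1}\,\mathbb E\big((\xi-z)^2-L\big)_+\Big\}.$$

For fixed $z$, the infimum over $L$ is the mean of the largest $q$-fraction of the values of $(\xi-z)^2$, its conditional value at risk [16]. The ordinary variance is $\mathcal T_1$.

Call the noise *light-tailed* if each of $\zeta=\xi$ and $\zeta=-\xi$ is either bounded above or satisfies $\mathbb P(\zeta>(1+\tau)x)=o(\mathbb P(\zeta>x))$ as $x\to\infty$, for every $\tau>0$. Let $a_q$ and $b_q$ be quantiles of $\xi$ of orders $q$ and $1-q$. Put $c_q=(a_q+b_q)/2$ and $R_q=(b_q-a_q)/2$.

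**Theorem 1.** *For every $q\in(0,1/2)$ and every invariant law,*

$$\mathcal T_q/9\le\mathbb E\sigma^2\le\mathcal T_q .$$

*If the noise is light-tailed, then $\mathbb E[(u-c_q)^2+(\sigma-R_q)^2]=o(R_q^2)$.*

The proof is given in Appendix B. For light tails, the mean second-moment estimate at true gradient $\mu$ is thus asymptotic to $\frac12[(\mu+a_q)^2+(\mu+b_q)^2]$. This quantifies the inflation observed in [1].

**Convergence Analysis.** From now on, the noise is bounded in all coordinates. Let $a<0<b$ be the ends of the support of $\xi$, and let $G=\max(|a|,b)$. The mean normalized update at true gradient $\mu$ is

$$\Phi_\pi(\mu)=\mathbb E[(\mu+n)H_\mu],\qquad H_\mu(u,\sigma)=\frac1{\sqrt{(\mu+u)^2+\sigma^2}+\epsilon}.$$

Since $|n|\le G$, the continuous function $\Phi_\pi$ has the sign of $\mu$ for $|\mu|>G$. Let $I_q\subset[-G,G]$ be the smallest closed interval containing the zeros of all the $\Phi_\pi$. It does not depend on $f$.

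**Theorem 2.** *Let the deterministic learning rates $\eta_t>0$ satisfy $\sum\eta_t=\infty$, $\sum\eta_t^2<\infty$ and $\eta_{t+1}/\eta_t\to1$. Let $\mu_t$ be the chosen coordinate of $\nabla f(\theta_t)$. Almost surely:*

1. *If $(\theta_t)$ is bounded, then $\liminf\mu_t\le\max I_q$ and $\limsup\mu_t\ge\min I_q$. In particular, if $\theta_t$ converges, then $\lim\mu_t\in I_q$.*
2. *On the noisy quadratic model $f(\theta)=\frac12\sum_ih_i\theta_i^2$ with all $h_i>0$, the iterates are bounded and $\operatorname{dist}(\mu_t,I_q)\to0$.*

The proof is given in Appendix C.

**Finding the Bias in Closed Form.** To locate $I_q$, put

$$c=\frac{a+b}2,\quad R=\frac{b-a}2,\quad\rho=\sqrt{c^2+R^2},\quad p=\mathbb P(\xi\in\{a,b\}),\quad D=\mathbb E[(b-\xi)(\xi-a)].$$

We have $D>0$ exactly when the noise takes more than two values. Let $V=\mathbb E|\delta|$ be the mean speed of the window under $\pi$.

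**Theorem 3.** *Suppose $D>0$. Then $V/q\to\infty$ and $V\le\sqrt{(D+o(1))q}$. Uniformly over the zeros $\mu$ of $\Phi_\pi$,*

$$\mu=(\kappa+o(1))\,V,\qquad \kappa=\frac{cR}{\rho(\rho+\epsilon)}\cdot\frac{1-\alpha}{1-\alpha+\alpha p}.$$

No regularity of the noise law is needed. If the law has no atoms at its ends, momentum does not reduce the leading term at all.

**Theorem 4.** *Suppose $D>0$, and that for some $k\ge0$ and $K_\pm>0$,*

$$\mathbb P(b-\xi\le z)\sim K_+z^k,\qquad\mathbb P(\xi-a\le z)\sim K_-z^k\qquad(z\downarrow0).$$

*Let $B\in[0,1]$ satisfy $\mathbb P(B\le z)=K_+z^k/(K_+z^k+K_-(1-z)^k)$ for $0<z<1$, and set*

$$A_1=\frac{\mathbb E[K_+B^{k+1}+K_-(1-B)^{k+1}]}{k+1},\qquad A_2=\frac{2\,\mathbb E[K_+B^{k+2}+K_-(1-B)^{k+2}]}{(k+1)(k+2)}.$$

*Then $V\sim A_1(Dq/A_2)^{(k+1)/(k+2)}$. Consequently, uniformly over $\mu\in I_q$,*

$$\mu=(\kappa+o(1))\,A_1\Big(\frac{Dq}{A_2}\Big)^{\frac{k+1}{k+2}}.$$

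The proofs are given in Appendices D and E.

**Effect of the Denominator.** The motion of the window enters (1) because $v_t=u_t^2+\sigma_t^2$ contains its center. Call the method that replaces $\sqrt{v_t}$ by $\sigma_t$ in (1) *centered MAdam*. This centering is in the spirit of AdaBelief [10].

**Proposition 5.** *Theorem 2 also holds for Adam and for centered MAdam, with $I_q$ defined from their own chains and denominators. For both methods and every $q\in(0,1/2)$, each $\mu\in I_q$ satisfies $|\mu|\le2Gq/(1-\alpha)$.*

Suppose now that $D>0$ and $c\ne0$. On the noisy quadratic model, the limiting error of MAdam exceeds that of Adam by a factor tending to infinity as $q\to0$. For small $q$, MAdam almost surely fails to converge to a stationary point of any $C^1$ objective with this noise.

## 4 Examples on Synthetic Data

The following values are computed from the theorems, not simulated.

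### 4.1 Inflation of the Variance Estimate

| Noise | $\mathbb E\sigma^2/\operatorname{Var}\xi$ as $q\to0$ |
|---|---|
| Uniform | $\to3$ |
| Gaussian | $\sim2\log(1/q)$ |
| Laplace | $\sim\frac12\log^2(1/q)$ |
| Power-law tails of index $\nu>2$ | $\asymp q^{-2/\nu}$ |

### 4.2 Bias in the Noisy Quadratic Model

For finitely supported noise, $k=0$ and $K_\pm$ are the probabilities of the extreme values. Then $A_1=A_2=2K_+K_-/(K_++K_-)$, so

$$\mu=(\kappa+o(1))\sqrt{\frac{2K_+K_-}{K_++K_-}\,D\,(1-\bar\beta)}.$$

For example, let $\xi$ take the values $-2,1,3$ with probabilities $0.4,0.5,0.1$. Its mean and third moment both vanish. Nevertheless, with unit curvature, every limit point of MAdam is

$$(1+o(1))\,\frac5{26}\cdot\frac{\rho}{\rho+\epsilon}\cdot\frac{1-\alpha}{1-\alpha/2}\,\sqrt{0.48\,q},\qquad\rho=\sqrt{6.5}.$$

If a single sample has a density with finite positive limits at both ends, a minibatch mean of $M$ samples has $k=M$. The exponent is then $(M+1)/(M+2)$.

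## 5 Related Work

Reddi et al. [3] gave convex problems on which Adam fails. Later counterexamples cover other variants [9], including every fixed decay of a running maximum [8]. Chen et al. [4] control the error of Adam-type methods through the variation of the adaptive learning rate. Our Lemma 1 is an exact stationary form of that idea. ADOPT [11] avoids the correlation by normalizing with the preceding second moment.

The closest results concern Adam's limit points. Dereich and Jentzen [5] describe them through a stationary vector field, of which $\Phi_\pi$ is the analogue. Dereich et al. [6] prove an upper bound of order $(1-\beta)/M$ for large batch sizes $M$, assuming bounded iterates; see [7] for a priori bounds. They also show that, on a quadratic with two-point data, Adam finds the minimizer exactly when the data are symmetric. The order in the Adam case of Proposition 5 is therefore known. Those analyses use a constant coefficient. Theorems 3 and 4 treat a coefficient that depends on the gradient, show that the order $1-\beta$ fails for it, and give the leading term with its constant.

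The uncapped weight in (2) is the Frank–Wolfe line-search step for the minimum enclosing ball, and the gain $\delta^2$ in (3) is familiar from that setting [12,13]. A window of fixed width dragged by its input is the play operator of hysteresis theory [14]. The level-by-level treatment of random inputs in Appendix E follows an idea used for Preisach models [15]. We also use standard methods for stochastic approximation with Markov noise [17] and for two-scale averaging [18].

## 6 Conclusion

We have shown that MaxVA measures the extremes of the gradient noise. The motion of its window biases MAdam in the direction of the midrange, by as much as order $\sqrt{1-\bar\beta}$, and centering the denominator removes this excess. The bias formulas are asymptotic for a fixed bounded noise law, and large batches may require very small $q$ before they apply. They do not contradict the finite-time gains reported in [1]. We have not determined the bias for unbounded noise, or an explicit rate when the two ends have different exponents.

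## A Deriving the Recursions (2)–(4)

Put $\gamma_t=(1-\beta_t)/w_t$ and $\Delta_t=g_t-u_{t-1}$. Then

$$(u_t,v_t)=(1-\gamma_t)(u_{t-1},v_{t-1})+\gamma_t(g_t,g_t^2),$$

so $\sigma_t^2=(1-\gamma_t)\sigma_{t-1}^2+\gamma_t(1-\gamma_t)\Delta_t^2$. For $\Delta_t\neq0$, this concave function of $\gamma_t$ peaks at $\gamma^*=\frac12(1-\sigma_{t-1}^2/\Delta_t^2)\le\frac12$.

As $\beta_t$ ranges over $[1/2,\bar\beta]$, the weight $\gamma_t$ ranges over $[q_t,1/(1+w_{t-1})]$, where $q_t=q/(q+\bar\beta w_{t-1})\to q$. The upper end is at least $1/2$, so $\gamma_t=\max(q_t,\gamma^*)$. For $\Delta_t=0$ we have $\gamma_t=q_t$. The recursion commutes with a common shift of $u$ and $g$, which gives (2).

For the chain, when $\Delta\ne0$,

$$\sigma'^2-\sigma^2=\gamma(2\gamma^*-\gamma)\Delta^2=\delta^2-2\gamma(\gamma-\gamma^*)\Delta^2=\delta^2-2q(q-\gamma^*)_+\Delta^2.$$

This is (3). Equation (4) follows from $(\gamma^*)_+|\Delta|=|\omega|-\omega^2/(2|\Delta|)$ and $|\omega|\le|\Delta|$. When $\Delta=0$, both hold with $\delta=\omega=0$.

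Since $|\delta|\le|\Delta|/2$, these formulas show that the next state is jointly continuous in the state, the sample and $q$. Finally, for any $z$, the quantity $\Psi_z=(u-z)^2+\sigma^2$ satisfies

$$\Psi_z'=(1-\gamma)\Psi_z+\gamma(\xi-z)^2.\tag{5}$$

In particular, $\Psi_0'\le(1-q)\Psi_0+\xi^2$, so the laws of the chain from a fixed start are tight. By continuity, every limit point of their time averages is invariant.

## B Proof of Theorem 1

*Upper bound.* Let $W=(\Psi_z-L)_+$. By (5) and convexity, $W'\le(1-q)W+((\xi-z)^2-L)_+$. Iterating from stationarity gives, for any $M>0$,

$$\mathbb E\min(W,M)\le\mathbb E\min\big((1-q)^tW,M\big)+q^{-1}\mathbb E\big((\xi-z)^2-L\big)_+.$$

Letting $t\to\infty$ and then $M\to\infty$, we obtain

$$\mathbb E(\Psi_z-L)_+\le q^{-1}\,\mathbb E\big((\xi-z)^2-L\big)_+.\tag{6}$$

Since $\sigma^2\le\Psi_z$, it follows that $\mathbb E\sigma^2\le\mathcal T_q<\infty$.

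*Lower bound.* Let $r^2=\mathbb E\sigma^2$. Stationarity in (3), together with (4), gives

$$\mathbb E\omega^2\le4\,\mathbb E\delta^2=4q\,\mathbb E\lambda\le4qr^2.\tag{7}$$

The function $\omega^2=(|\xi-u|-\sigma)_+^2$ is convex in $(u,\sigma)$, and $(u,\sigma)$ is independent of $\xi$. Put $z=\mathbb Eu$ and $U=(|\xi-z|-r)_+$. Jensen's inequality and $\mathbb E\sigma\le r$ give $\mathbb EU^2\le4qr^2$. Also

$$(\xi-z)^2\le(r+U)^2\le3r^2+\tfrac32U^2.$$

Taking $L=3r^2$ yields $\mathcal T_q\le9r^2$.

*Light tails.* We first show that, for fixed $\tau\in(0,1/2)$,

$$\mathbb E\big[(\xi-c_q)^2;\ \xi>b_q+\tau R_q\big]=o(qR_q^2),\qquad \mathbb P(\xi>b_q-\tau R_q)/q\to\infty,\tag{8}$$

and likewise for the lower tail. Note that $\liminf R_q>0$. If $\xi$ is bounded above, $b_q$ tends to the end of the support, and both claims are immediate.

Otherwise $b_q\to\infty$, and $R_q\ge b_q/2$ for small $q$. Put $\ell=1+\tau/2$. On the event in the first claim, $\xi>\ell b_q$ and $0<\xi-c_q\le(1+1/\tau)\xi$. The tail condition gives $\mathbb P(\xi>\ell^jb_q)\le q\,\varepsilon_q^j$ for all $j\geq1$, with $\varepsilon_q\to0$. Hence

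$$\mathbb E[\xi^2;\ \xi>\ell b_q]\le qb_q^2\sum_{j\ge1}\ell^{2j+2}\varepsilon_q^j=o(qR_q^2).$$

The second claim follows from the tail condition, because $b_q-\tau R_q\le(1-\tau/2)b_q$ and $\mathbb P(\xi>(1-\tau/4)b_q)\ge q$.

Apply (6) with $z=c_q$ and $L=(1+\tau)^2R_q^2$. Since $\tau$ is arbitrary, $\mathbb E\Psi_{c_q}\le(1+o(1))R_q^2$. By (7), $\mathbb E\omega^2=O(qR_q^2)$.

If $\sigma\le(1-2\tau)R_q$, then $u+\sigma\le b_q-2\tau R_q$ or $u-\sigma\ge a_q+2\tau R_q$. By (8), $\mathbb E[\omega^2\mid Z]/(qR_q^2)\to\infty$ uniformly on this event, so its probability tends to zero. Thus $\mathbb E\sigma\ge(1-o(1))R_q$, and

$$\mathbb E[(u-c_q)^2+(\sigma-R_q)^2]=\mathbb E\Psi_{c_q}-2R_q\mathbb E\sigma+R_q^2=o(R_q^2).\qquad\square$$

## C Convergence Proof

**Proof of Theorem 2.**

*Drift over a block.* Run (2) from $Z_0$, and put

$$U_N=\frac1N\sum_{j=1}^N(\mu+n_j)H_\mu(u_j,\sigma_j).$$

Let $\mathcal C$ be a compact set of states, and let $J$ be a compact interval strictly to the right of $I_q$. We claim that there are $N$ and $\varepsilon_0>0$ such that $\mathbb E[U_N\mid Z_0]\ge\varepsilon_0$ for all $\mu\in J$ and $Z_0\in\mathcal C$.

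Otherwise, for each $N$, choose $\mu^{(N)}\in J$ and a start in $\mathcal C$ for which this expectation is below $1/N$. By (5), all these chains stay in one compact set. Along a subsequence, $\mu^{(N)}\to\mu\in J$ and the time-averaged laws converge to an invariant $\pi$ with $\Phi_\pi(\mu)\le0$. But $\Phi_\pi>0$ to the right of $I_q$, a contradiction.

*Part 1.* On a bounded trajectory, the gradients and their running averages are bounded. Hence the steps are $O(\eta_t)$, we have $\mu_t-\mu_{t-1}\to0$, and $(u_t-\mu_t,\sigma_t,m_t-\mu_t)$ stays in a compact set $\mathcal C$. It suffices to consider countably many pairs $(\mathcal C,J)$.

Fix one pair and its $N$. For $t=jN$, let $U^{(j)}$ be $U_N$ computed from the current centered state, with $\mu=\mu_t$ and the next $N$ noise samples. Uniform continuity of the recursion, together with $q_t\to q$, $w_t\to1$ and $\eta_{t+1}/\eta_t\to1$, gives

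$$\theta_{(j+1)N}-\theta_{jN}=-N\eta_{jN}\big(U^{(j)}+o(1)\big).$$

Subtract from $U^{(j)}$ its conditional mean, and multiply by the indicator that the block starts in $J\times\mathcal C$. The resulting martingale differences are bounded. Their sum with weights $N\eta_{jN}$ converges almost surely, since $\sum\eta_t^2<\infty$. So there is a convergent sequence $\mathcal M_j$ such that, for large $j$,

$$\mu_{jN}\in J\quad\Longrightarrow\quad\theta_{(j+1)N}-\theta_{jN}\le-\tfrac12N\varepsilon_0\eta_{jN}+\mathcal M_{j+1}-\mathcal M_j.\tag{9}$$

We have $\sum_j\eta_{jN}=\infty$, so a bounded trajectory cannot have $\mu_{jN}\in J$ for all large $j$. This proves $\liminf\mu_t\le\max I_q$. The other inequality is symmetric.

*Part 2.* Write $\mu_t=h\theta_t$, and choose $N_0\geq1$ with $\alpha^{N_0}\le1/4$. Take $t>N_0$ so large that the last $N_0$ learning rates are at most $\epsilon/(5hN_0)$. Put $L=\max\{4G/h,\max_{j<t}|\theta_j|\}$, and suppose $\theta_t>L$.

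All gradients and momenta up to time $t$ are at most $5hL/4$ in absolute value. Each of the last $N_0$ steps is therefore at most $L/(4N_0)$, so each of the last $N_0$ gradients is at least $hL/2$. These gradients carry weight at least $3/4$ in $m_t$. Hence $m_t\ge\frac38hL-\frac5{16}hL>0$ and $\theta_t<\theta_{t-1}\le L$, a contradiction. The case $\theta_t<-L$ is symmetric, so the iterates are bounded.

Take a rational $\mu^\circ>\max I_q$, and let $J=[\mu^\circ,M]$ for an integer $M>\max(\mu^\circ,\sup_t\mu_t)$. By (9), $\mu_{iN}<\mu^\circ$ for infinitely many $i$. If $\mu_{jN}\ge\mu^\circ$, let $i<j$ be the last such index. Summing (9) gives

$$\theta_{jN}\le\theta_{(i+1)N}+\mathcal M_j-\mathcal M_{i+1}\le\mu^\circ/h+o(1).$$

Thus $\limsup\mu_t\le\max I_q$. Symmetrically, $\liminf\mu_t\ge\min I_q$. $\square$

## D Proofs of Theorem 3 and Proposition 5

Taking $z=c$ and $L=R^2$ in (6) shows that $(u-c)^2+\sigma^2\le R^2$ almost surely. In particular, $|\Delta|\le2R$. Define the gaps between the window and the ends of the support, and three measures of their size:

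$$X=b-u-\sigma,\qquad Y=u-\sigma-a,$$

$$S=X+Y=2(R-\sigma),\qquad\Gamma=\max(X,Y)=S/2+|u-c|,\qquad\Lambda=R^2-\sigma^2.$$

Then $0\le RS/2\le\Lambda\le RS\le2R\Gamma$ and $\Gamma\le\Lambda/R+\sqrt\Lambda$. With $x=b-\xi\geq0$ and $y=\xi-a\geq0$,

$$\omega=(X-x)_+-(Y-y)_+,\qquad|\omega|\le\Gamma,\qquad\Lambda'=\Lambda-\delta^2+q\lambda.\tag{10}$$

At most one of the two terms in $\omega$ is nonzero. Let $e=|\delta-\omega|+|\sigma'-\sigma|$, so that

$$|X'-(X-\omega)|\le e,\qquad|Y'-(Y+\omega)|\le e.\tag{11}$$

We use Lemmas 1 and 2, proved at the end of this appendix.

**Proof of Theorem 3.** The bounds on $V$ follow from Lemma 2(ii), Lemma 2(iv) and the Cauchy–Schwarz inequality. In particular, $q=o(V)$. We first compute $\mathbb E[nu]$. Lemma 1 with $\phi=u$ gives

$$(1-\alpha)\mathbb E[nu]=(1-\alpha)\mathbb E[\xi\delta]+\alpha\,\mathbb E[n\delta].\tag{12}$$

*The first term.* Since $\mathbb E\delta=0$, Lemma 2(iii) gives $\mathbb E[\xi\delta]=\mathbb E[(\xi-c)\omega]+O(q)$. If $\omega>0$, then $\xi-c=R-x$ with $x\le\Gamma$. If $\omega<0$, then $\xi-c=-(R-y)$ with $y\le\Gamma$. So $(\xi-c)\omega$ differs from $R|\omega|$ by at most $\Gamma|\omega|$.

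For every $\tau>0$, Lemma 2(i) gives $\mathbb E[\Gamma|\omega|]\le\tau\mathbb E|\omega|+O_\tau(q^2)$. Since $\mathbb E|\omega|=V+O(q)$, we obtain $\mathbb E[\xi\delta]=RV+o(V)$.

*The second term.* Let $p_+=\mathbb P(x=0)$ and $p_-=\mathbb P(y=0)$. By (10),

$$\mathbb E[\omega\mid Z]=p_+(X+X_-)-p_-(Y+Y_-)+T_+(X)-T_-(Y),$$

where $T_+(z)=\mathbb E[(z-x)_+;\,x>0]$ and $T_-(z)=\mathbb E[(z-y)_+;\,y>0]$. We bound the correlation of $n$ with each piece by Lemma 1.

- On $(-\infty,\tau]$, the function $T_+$ has Lipschitz constant $\mathbb P(0<x<\tau)$, which tends to zero with $\tau$. Also $\mathbb E|X'-X|\le V+O(q)$, and $X,X'\le\tau$ outside an event of probability $O_\tau(q^2)$. Hence $\mathbb E[nT_+(X)]=o(V)$. The same holds for $T_-(Y)$.
- If $\omega>0$, then $X-\omega=x\ge0$. So $(X-\omega)_-\le X_-$ always, and (11) gives $(X')_--X_-\le e$. Hence $\mathbb E[nX_-]=O(q)$. The same holds for $Y_-$.
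- We have $\mathbb En=0$ and $\mathbb E[n\sigma]=O(q)$. Hence $\mathbb E[nX]=-\mathbb E[nu]+O(q)$ and $\mathbb E[nY]=\mathbb E[nu]+O(q)$.

Therefore $\mathbb E[n\delta]=\mathbb E[n\omega]+O(q)=-p\,\mathbb E[nu]+o(V)$. Substituting in (12),

$$\mathbb E[nu]=\frac{1-\alpha}{1-\alpha+\alpha p}\,RV+o(V).\tag{13}$$

*The zeros.* Let $\Phi_\pi(\mu)=0$, that is, $\mu\,\mathbb EH_\mu=-\mathbb E[nH_\mu]$. Since $|\mu|\le G$, the function $H_\mu$ is bounded below by a positive constant. It is also $\epsilon^{-2}$-Lipschitz in $(u,\sigma)$. Lemmas 1 and 2 give $\mu=O(V)=o(1)$, and hence $\mathbb EH_\mu\to1/(\rho+\epsilon)$.

Put $\phi=H_\mu+cu/(\rho(\rho+\epsilon)^2)$. At $\mu=0$ and $(u,\sigma)=(c,R)$, we have $\partial_u\phi=0$. For $\tau<R/2$, on the convex set $\{\Gamma\le\tau,\ \sigma\le R\}$, we therefore have $|\partial_u\phi|\lesssim\tau+|\mu|$ and $|\partial_\sigma\phi|\lesssim1$. By Lemma 2,

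$$\mathbb E|\phi'-\phi|\lesssim(\tau+|\mu|)V+q+O_\tau(q^2).$$

Since $\tau$ is arbitrary, Lemma 1 gives $\mathbb E[n\phi]=o(V)$. Thus

$$\mu=\frac{c}{\rho(\rho+\epsilon)}\,\mathbb E[nu]+o(V),$$

and (13) completes the proof. $\square$

**Proof of Proposition 5.** For Adam, set $\gamma\equiv q$ in (2). For centered MAdam, keep (2) and set $H_\mu=1/(\sigma+\epsilon)$. Appendix C uses only the continuity of the recursion, equation (5), and a continuous denominator that is at least $\epsilon$. It therefore applies to both methods.

For Adam, (5) gives $\Psi_{-\mu}'\ge(1-q)\Psi_{-\mu}$. For centered MAdam, (3) gives $\sigma'^2\ge(1-q)\sigma^2$. In both cases,

$$H_\mu'\le H_\mu/\sqrt{1-q}\le(1+q)H_\mu.$$

At a zero, Lemma 1 yields $|\mu|\,\mathbb EH_\mu\le\frac{2Gq}{1-\alpha}\mathbb EH_\mu$. $\square$

**Lemma 1.** *For a bounded function $\phi$ of $(u,\sigma)$, write $\phi'=\phi(u',\sigma')$. Under any invariant law of the MaxVA or Adam chain,*

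$$(1-\alpha)\mathbb E[n\phi]=\mathbb E[n'(\phi'-\phi)],$$

$$|\mathbb E[n\phi]|\le\frac{G}{1-\alpha}\mathbb E|\phi'-\phi|=\frac{2G}{1-\alpha}\mathbb E(\phi'-\phi)_+.$$

*Proof.* Stationarity gives $\mathbb E[n'\phi']=\mathbb E[n\phi]$ and $\mathbb E(\phi'-\phi)=0$. Independence and $\mathbb E\xi=0$ give $\mathbb E[n'\phi]=\alpha\mathbb E[n\phi]$. Finally, $|n'|\le G$. $\square$

**Lemma 2.** *If $D>0$, the following hold:*

- *(i) $\mathbb P(\Gamma>\tau)=O_\tau(q^2)$ for every $\tau>0$;*
- *(ii) $\mathbb E[\lambda\mid Z]\to D$ in $L^1$, and $\mathbb E\delta^2=(D+o(1))q$;*
- *(iii) $\mathbb Ee=O(q)$;*
- *(iv) $V/q\to\infty$.*

*Proof.* (i) Let $qR^2\le\tau$. By (10), the quantity $(\Lambda-2\tau)_+$ can increase only when $\Lambda>\tau$, and then by at most $qR^2$.

If $\Lambda>4\tau$, then $\Gamma\ge2\tau/R$. In that case $|\omega|\ge\tau/R$ with conditional probability at least $\min\{\mathbb P(x<\tau/R),\mathbb P(y<\tau/R)\}>0$. When this happens and $q$ is small, (4) and (10) show that $(\Lambda-2\tau)_+$ falls by at least $\min\{2\tau,\tau^2/(8R^2)\}$.

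The mean increment is zero, so $\mathbb P(\Lambda>4\tau)\le C_\tau q\,\mathbb P(\Lambda>\tau)$. Applying this twice gives $\mathbb P(\Lambda>16\tau)=O_\tau(q^2)$. Now use $\Gamma\le\Lambda/R+\sqrt\Lambda$.

(ii) By (i), $(u,\sigma)\to(c,R)$ in probability. Bounded convergence gives $\mathbb E[\lambda\mid Z]\to R^2-\mathbb E(\xi-c)^2=D$. Then use (7).

(iii) The variable $e$ is bounded, and $\mathbb P(\sigma<R/2)=O(q^2)$. On $\{\sigma\ge R/2\}$, equations (3) and (4) give

$$|\delta-\omega|\le2Rq+\omega^2/R,\qquad|\sigma'-\sigma|\le2(\delta^2+qR^2)/R.\tag{14}$$

Both right-hand sides have mean $O(q)$ by (7).

(iv) Since $|\delta|\le\Gamma+2Rq$, parts (i) and (ii) give $(D+o(1))q\le(\tau+2Rq)V+O_\tau(q^2)$. So $\liminf V/q\ge D/\tau$ for every $\tau>0$. $\square$

## E Proof of Theorem 4

We keep the notation of Appendix D. Put $s=q^{1/(k+2)}$, $F_+(z)=\mathbb P(x\le z)$ and $F_-(z)=\mathbb P(y\le z)$. For $j\geq1$, equation (10) gives

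$$\mathbb E[|\omega|^j\mid Z]=\int_0^{X_+}j(X-z)^{j-1}F_+(z)\,dz+\int_0^{Y_+}j(Y-z)^{j-1}F_-(z)\,dz\asymp\Gamma^{k+j},\tag{15}$$

because $F_\pm(z)\asymp z^k$ on $(0,2R]$.

Lemma 3 below shows that $\mathbb E(\Gamma/s)^{k+4}=O(1)$. Since $|X|,|Y|\le\Gamma$, any sequence of invariant laws with $q\to0$ has a subsequence along which $(X/s,Y/s)$ converges in law to some $(\hat X,\hat Y)$. Put $\hat S=\hat X+\hat Y\ge0$. It suffices to find the limit of $V/s^{k+1}$ along such a subsequence. Define

$$Q_1(X,Y)=\frac{K_+X_+^{k+1}+K_-Y_+^{k+1}}{k+1},\qquad Q_2(X,Y)=\frac{2(K_+X_+^{k+2}+K_-Y_+^{k+2})}{(k+1)(k+2)}.$$

The edge condition, (15) and uniform integrability give

$$s^{-k-j}\,\mathbb E[|\omega|^j\mid Z]-Q_j(X/s,Y/s)\to0\quad\text{in }L^1,\qquad j=1,2.\tag{16}$$

*The position of the window.* For $\chi,\psi\in C_c^1(\mathbb R)$, apply stationarity to $\chi(S/s)\int_0^{X/s}\psi(z)\,dz$. By (11) and Lemma 2(iii), replacing $(X',S')$ with $(X-\omega,S)$ changes the expectation by $O(q/s)=O(s^{k+1})$.

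By (10), $X-\omega$ is the projection of $X$ onto $[S-y,x]$. It crosses a level $z$ upwards exactly when $X\le z<S-y$, and downwards exactly when $x\le z<X$. Therefore

$$\mathbb E\Big[\chi(S/s)\int\psi(z)\big(\mathbf 1_{X\le sz}F_-(S-sz)-\mathbf 1_{X>sz}F_+(sz)\big)\,dz\Big]=O(s^{k+1}).$$

Divide by $s^k$. Uniformly for bounded $z\ne0$, we have $F_\pm(sz)/s^k\to K_\pm z_+^k$, where $z_+^0$ means $\mathbf 1_{z>0}$. The limiting expression inside the expectation is a bounded continuous function of $(X/s,S/s)$, so we may pass to the limit in law. As $\chi$ and $\psi$ are arbitrary, almost surely and for almost every $z$,

$$K_-(\hat S-z)_+^k\,\mathbb P(\hat X\le z\mid\hat S)=K_+z_+^k\,\mathbb P(\hat X>z\mid\hat S).$$

Taking $z<0$ and $z>\hat S$ shows that $0\le\hat X\le\hat S$. Taking $0<z<\hat S$ shows that, given $\hat S>0$, the ratio $\hat X/\hat S$ has the law of $B$. Hence

$$\mathbb E[Q_j(\hat X,\hat Y)\mid\hat S]=A_j\hat S^{k+j},\qquad j=1,2.\tag{17}$$

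*The width of the window.* Apply stationarity to $\int_0^{\Lambda/s}\psi(z)\,dz$, and multiply by $s/q$. Taylor's formula and (10) give

$$\Big|\mathbb E\big[\psi(\Lambda/s)(\lambda-\delta^2/q)\big]\Big|\le C_\psi\,\frac{\mathbb E\delta^4+q^2}{qs}.$$

By (4), (15) and Lemma 3, both $\mathbb E\omega^4$ and $\mathbb E\delta^4$ are $O(qs^2)$. Also $q\le s^2$, so the right-hand side tends to zero.

By (14) and Lemma 2(i), $\mathbb E(\delta-\omega)^2=O(qs^2)$. Together with (7) and the Cauchy–Schwarz inequality, this gives $\mathbb E|\delta^2-\omega^2|=O(qs)$. We may therefore replace $\delta^2$ by $\omega^2$.

Moreover, $\Lambda/s=(S/s)(R+\sigma)/2$ converges to $R\hat S$, jointly with the gaps. Lemma 2(ii), (16) and (17) now yield

$$\mathbb E\big[\psi(R\hat S)\,(D-A_2\hat S^{k+2})\big]=0\qquad\text{for all }\psi\in C_c^1(\mathbb R).$$

Thus $\hat S=(D/A_2)^{1/(k+2)}$ almost surely.

Finally, $V=\mathbb E|\omega|+O(q)$ and $q=o(s^{k+1})$. Equations (16) and (17) with $j=1$ give

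$$V/s^{k+1}\to A_1(D/A_2)^{(k+1)/(k+2)}.$$

The statement about $I_q$ follows from Theorem 3. $\square$

**Lemma 3.** *Under the assumptions of Theorem 4, $\mathbb E\Gamma^{k+4}=O(s^{k+4})$.*

*Proof.* Equations (7) and (15) give $\mathbb E\Gamma^{k+2}\lesssim q$, so $\mathbb E\Gamma^2\lesssim s^2$. Since $0\le\Lambda'\le\Lambda+qR^2$,

$$\Lambda'^3-\Lambda^3=(q\lambda-\delta^2)(\Lambda'^2+\Lambda'\Lambda+\Lambda^2)\le3qR^2(\Lambda+qR^2)^2-\delta^2\Lambda^2.$$

The left-hand side has mean zero. Using (4) and (15), we obtain

$$\mathbb ES^{k+4}\lesssim\mathbb E[\Gamma^{k+2}\Lambda^2]\lesssim\mathbb E[\delta^2\Lambda^2]\lesssim q\,\mathbb E(\Gamma+q)^2\lesssim s^{k+4}.\tag{18}$$

Next let $\zeta=|u-c|$, so that $\Gamma=S/2+\zeta$. By (4), $\delta$ is within $2Rq$ of a number $\delta_0$ that has the sign of $\omega$ and satisfies $|\omega|/2\le|\delta_0|\le|\omega|$. There are two cases.

- If $\zeta\ge S$, then $\min(X,Y)\le0$, so $\omega$ can only point from $u$ towards $c$. Also $|\delta_0|\le\Gamma\le3\zeta/2$, which implies $\big|\zeta-|\delta_0|\big|\le\zeta-|\delta_0|/3$. Hence $\zeta'\le\zeta-|\omega|/6+2Rq$, and
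$$\zeta'^4-\zeta^4\le-\zeta^3|\omega|/6+Cq(\Gamma+q)^3.$$
- If $\zeta<S$, then $\Gamma\le3S/2$ and $\zeta'\le\zeta+|\omega|+2Rq$. Hence
$$\zeta'^4-\zeta^4\le C\Gamma^3|\omega|+Cq(\Gamma+q)^3.$$

In both cases, (15) gives, for a larger constant $C$,

$$\mathbb E[\zeta'^4-\zeta^4\mid Z]\le-C^{-1}\Gamma^{k+4}+CS^{k+4}+Cq(\Gamma+q)^3.$$

Put $M=\mathbb E(\Gamma/s)^{k+4}$, which is finite. Stationarity, (18) and Hölder's inequality give $M\lesssim1+sM^{3/(k+4)}$. Since $3/(k+4)<1$, it follows that $M=O(1)$. $\square$
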